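# SHARP BOUNDS ON THE ELIMINATED SET IN NONLINEAR ELIMINATION BY GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear elimination removes troublesome equations from a system and applies Newton's method to the rest. We determine how many equations must be removed to make the convergence guarantee independent of the nonlinearity. The model is the Dirichlet Laplacian on a $d$-dimensional cubic grid of $n$ points, with arbitrary smooth nondecreasing pointwise terms in $s$ equations. For the worst placement of these equations, a guaranteed residual reduction at every step requires the elimination of at least order $n$ equations if $d=1$, $n^{s/(s+1)}$ if $d=2$, and $\min\{n,s^{d/(d-2)}\}$ if $d\ge3$. This holds in each $p$-norm, even with optimal damping. In the 1-norm these orders are attained by a set found with one linear solve. The same orders are necessary and sufficient for global convergence without damping. In the Euclidean norm with one nonlinear equation, the sharp orders are $n$, $n$, $\sqrt n$, and $(\log n)^{4/3}$ in dimensions one through four, and a bounded number suffices in higher dimensions.

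**Key words.** nonlinear elimination, damped Newton method, lower bounds, discrete harmonic measure

**AMS subject classifications.** 65H10, 65N22, 31C20

## 1. Introduction.

We study the system of nonlinear equations

$$g(w)\equiv Aw+\Phi(w)-b=0 \tag{1.1}$$

on the grid $\Omega=Q_L$, where $Q_R=\{x\in\mathbb Z^d:\max_j|x_j|\le R\}$, $L\ge1$ is an integer, and $n=(2L+1)^d$. The matrix $A$ represents the operator

$$(\mathcal Lw)(x)=\sum_{y\sim x}\big(w(x)-w(y)\big),$$

where the sum is over the $2d$ neighbors of $x$ and $w=0$ outside $\Omega$. The nonlinearity is confined to a nonempty set $B$ of *bad points*. That is, $\Phi(w)_i=\phi_i(w_i)$ for $i\in B$, and $\Phi(w)$ vanishes elsewhere. We call (1.1) *admissible* if each $\phi_i$ is smooth and nondecreasing.

The nonlinear elimination method (NlEm) of Lanzkron, Rose, and Wilkes [6], applied by grid as in their §7, starts by choosing a set $E$ with $B\subseteq E\subseteq\Omega$. Put $F=\Omega\setminus E$, and split $w=(u,v)$ and $g=(g_1,g_2)$ according to $E$ and $F$. The inner equation $g_1(u,v)=0$ defines $u=h(v)$. The outer iteration for $f(v)\equiv g_2(h(v),v)=0$ is

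$$v\leftarrow v+t\Delta v,\qquad \Delta v=-f'(v)^{-1}f(v), \tag{1.2}$$

where the damping parameter $t\in(0,1]$ must pass the test

$$\|f(v+t\Delta v)\|_p<\theta\|f(v)\|_p. \tag{1.3}$$

Theorem 4.2 of [6] proves convergence in $p$-norms by the theory of Bank and Rose [1]. The relative reduction that it guarantees in one step is of order $1/k_2$, where $k_2$ is the Lipschitz constant of the whole Jacobian $g'$; see [6, (3.9), (4.21)]. The guarantee therefore still depends on the nonlinearity that was eliminated. One would hope to remove this dependence. Problem (1.1) is the most favorable case for doing so, since every retained equation is linear.

To make the question precise, define the guaranteed reduction factor

$$\Theta_p(B,E)=\sup\ \min_{0\le t\le1}\frac{\|f(v+t\Delta v)\|_p}{\|f(v)\|_p}. \tag{1.4}$$

The supremum is over all admissible systems with bad set $B$ and all $v$ with $f(v)\ne0$. We put $\Theta_p=0$ if $F$ is empty. For $0<\theta\le1$, let $m_p(n,s,\theta)$ be the least $m$ such that every $B$ with $|B|\le s$ lies in a set $E$ with $|E|\le m$ and $\Theta_p(B,E)<\theta$. The case $\theta=1$ asks only for some factor below one, which may depend on the grid. Set

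$$M_d(n,\sigma)=\begin{cases}n,&d=1,\\ n^{\sigma/(\sigma+1)},&d=2,\\ \min\{n,\sigma^{d/(d-2)}\},&d\ge3.\end{cases} \tag{1.5}$$

Our main result (Theorem 5.3) is that, for $1\le p\le\infty$,

$$m_p(n,s,\theta)\ge c_{d,p}M_d(n,s/\theta),\qquad m_1(n,s,\theta)\le C_dM_d(n,s/\theta). \tag{1.6}$$

The constants do not depend on $n$, $s$, or $\theta$. Thus $\log n$ bad equations in the plane, or $n^{1/3}$ in space, can force the elimination of a fixed fraction of the grid. Dropping the test (1.3) and taking full steps does not help: below order $M_d(n,s)$ the iteration can have an attracting cycle (Theorem 5.4). The Euclidean test can be much more demanding than (1.6) indicates, and Theorem 6.3 gives its sharp order for $s=1$.

Much of the later work on NlEm treats it as a nonlinear preconditioner and selects the eliminated set adaptively [3, 5, 8]. Gong and Cai [4] explain its benefit through affine invariant Newton theory. Two lines of work are closest to ours. Brenner [2] proves global monotone convergence of preconditioned Newton methods under M-matrix and concavity hypotheses; we assume no concavity. McCoid and Gander [9] exhibit cycles for Newton's method preconditioned by a Schwarz method in one dimension. Theorem 5.4 gives the exact threshold for the corresponding failure of NlEm on (1.1). We know of no earlier lower bound on the size of the eliminated set.

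Three classical ideas enter the proofs. The first is that a scalar Newton iteration converges if the derivative varies by less than a factor of two. The second is that many small obstacles can have large joint capacity, as in the "crushed ice" problem [10]. The third is the Rellich identity [11], of which we use a lattice version.

Section 2 gives the rule for choosing $E$ and a small example. Section 3 collects algebraic facts and Green's function estimates. The upper bound is proved in §4 and the lower bounds in §5. Section 6 treats the Euclidean norm, and §7 closes with an example and remarks.

## 2. Overview.

**2.1. Choosing the eliminated set.** The upper bound in (1.6) is attained by the rule in Figure 1.

> Input: $B$ and $\theta\in(0,1]$.
> 1. Solve $Ae=0$ on $\Omega\setminus B$, with $e=1$ on $B$.
> 2. Let $E_\theta=\{x\in\Omega:e(x)\ge\theta/(1+\theta)\}$.
> 3. Run (1.2) with $E=E_\theta$ and $t=1$.

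FIG. 1. *A rule for choosing the eliminated equations.*

The number $e(x)$ is the probability that a simple random walk from $x$ reaches $B$ before it leaves $\Omega$. For $\theta=1$ we eliminate the points at which this probability is at least one half.

**2.2. A one-dimensional example.** Let $d=1$, $B=\{0\}$, $b=0$, and $E=Q_R$, where $2R+2\le L$. Let $\phi_0$ be odd, smooth, nondecreasing, and equal to 1 on $[1/4,\infty)$. Start from $v(x)=(L+1-|x|)/2$, the restriction of $A^{-1}\delta_0$ to $F$.

The inner equation reduces to

$$u(0)+\tfrac12(R+1)\phi_0(u(0))=\tfrac12(L-R).$$

Hence $u(0)=(L-2R-1)/2\ge1/2$, where $\phi_0=1$ and $\phi_0'=0$. A full Newton step therefore solves $Aw+\delta_0=0$ and gives $-v$. The next step returns to $v$. The iteration cycles although the only nonlinear equation has been eliminated, together with up to about half the grid.

## 3. Preliminaries.

The letters $c$ and $C$ denote positive constants that depend only on $d$, unless stated otherwise. Matrix inequalities with $\le$ are entrywise, and $\preceq$ is the order of quadratic forms. We write $\mathbf 1$ for a vector of ones, $1_X$ for the indicator of $X$, and $\partial X$ for the set of lattice points outside $X$ that have a neighbor in $X$.

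**3.1. The reduced system.** Both $g$ and $g_1(\cdot,v)$ are gradients of strongly convex functions. Thus $h$ is well defined and smooth, and $f$ has a unique zero $v^*$.

For a diagonal matrix $\Lambda\ge0$, let

$$S_\Lambda=A_{22}+\Lambda_{22}-A_{21}(A_{11}+\Lambda_{11})^{-1}A_{12}.$$

The matrix $A+\Lambda$ is a symmetric M-matrix, and $S_\Lambda^{-1}$ is a block of its inverse. Hence $S_\Lambda$ increases with $\Lambda$ in both orders, and $0\le S_\Lambda^{-1}\le S_0^{-1}$.

We have $f'(v)=S_\Lambda$, where $\Lambda$ contains the derivatives of the $\phi_i$. Subtracting the equations at two points gives $f(v')-f(v)=S_{\Lambda'}(v'-v)$, where $\Lambda'$ contains their difference quotients. Consequently

$$f(v+t\Delta v)=(I-tS_{\Lambda'}S_\Lambda^{-1})f(v). \tag{3.1}$$

Let $G=A^{-1}$ and $G_E=A_{11}^{-1}$, both extended by zero. Let $K$ and $K_E$ be their $B\times B$ submatrices. With $I_B$ the inclusion of $\mathbb R^B$ in $\mathbb R^E$, put

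$$H=-A_{21}A_{11}^{-1}I_B\ge0,\qquad Z=S_0^{-1}H.$$

Block inversion of $A$ gives

$$Z=[G(x,i)]_{x\in F,\,i\in B},\qquad H^TZ=K-K_E. \tag{3.2}$$

If $\Lambda$ equals a scalar $\lambda>0$ on $B$ and zero elsewhere, we write $S_\lambda$ for $S_\Lambda$. The Woodbury formula gives

$$S_\lambda=S_0+H(K_E+\lambda^{-1}I)^{-1}H^T. \tag{3.3}$$

**3.2. Green's function estimates.** We use the following result [7, Thms. 4.3.1 and 4.4.4]. For $d\ge2$ there is an even function $\Gamma$ on $\mathbb Z^d$ with $\mathcal L\Gamma=\delta_0$ and

$$\Gamma(x)=\begin{cases}-\frac1{2\pi}\log|x|+O(|x|^{-2}),&d=2,\\ a_d|x|^{2-d}+O(|x|^{-d}),&d\ge3.\end{cases} \tag{3.4}$$

For $d\ge3$, both $\Gamma$ and $a_d$ are positive.

For a finite set $E\subset\mathbb Z^d$ and $i\in E$, the function $u=G_E(\cdot,i)$ satisfies $\mathcal Lu=\delta_i-\omega_i$. Here $\omega_i$ is supported on $\partial E$, where $\omega_i(x)=\sum_{y\sim x}u(y)$. It is the probability distribution of the point at which a walk from $i$ leaves $E$. Its restriction to $F$ is column $i$ of $H$. For $d\ge2$,

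$$u=\Gamma(\cdot-i)-\Gamma*\omega_i. \tag{3.5}$$

Apply (3.4) and (3.5) to $E=\Omega$, and use the explicit Green's function when $d=1$. We obtain a constant $c_0\le1/2$ such that, for $x,y\in Q_{c_0L}$,

$$\begin{aligned}
&cL\le G(x,y)\le L,&&d=1,\\
&G(x,y)=\tfrac1{2\pi}\log\tfrac{L}{1+|x-y|}+O(1),&&d=2,\\
&c\le(1+|x-y|)^{d-2}G(x,y)\le C,&&d\ge3.
\end{aligned} \tag{3.6}$$

The upper bounds hold for all $x,y\in\Omega$. The next lemma is needed because $E$ may have any shape.

LEMMA 3.1. *Let $|E|=m$ and $i\in E$. For $R>0$,*

$$\omega_i\{x:|x-i|>R\}\le Cm^{2/d}/R^2. \tag{3.7}$$

*For $d\ge2$ and every integer $\ell\ge1$,*

$$\sum_{x\in\ell\mathbb Z^d}G_E(x,i)\le C\ell^{-d}m^{2/d}+C+\begin{cases}\frac1{2\pi}\log\ell,&d=2,\\0,&d\ge3.\end{cases} \tag{3.8}$$

*Proof.* The semigroup $P_t=\exp(-t\mathcal L)$ is convolution with the probability distribution $\prod_jq_t(x_j)$, where

$$q_t(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\big(-t(2-2\cos\xi)\big)\cos(y\xi)\,d\xi.$$

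We have $q_t(y)\le q_t(0)\le1$, and Laplace's method gives $q_t(0)=(4\pi t)^{-1/2}(1+O(1/t))$. Since $u=G_E(\cdot,i)$ satisfies $\mathcal Lu\le\delta_i$,

$$u=P_Tu+\int_0^TP_t\mathcal Lu\,dt\le P_Tu+\int_0^TP_t\delta_i\,dt. \tag{3.9}$$

Summing over $E$ gives $\|u\|_1\le m\,q_T(0)^d\|u\|_1+T$. Choose $T=Cm^{2/d}$ so that $m\,q_T(0)^d\le1/2$. Then $\|u\|_1\le Cm^{2/d}$. Summation by parts gives

$$\sum_x\omega_i(x)|x-i|^2=2d\|u\|_1,$$

and (3.7) follows from Markov's inequality.

Next, the discrete Fourier expansion on $\mathbb Z/\ell\mathbb Z$ gives

$$\sum_{z\in\ell\mathbb Z}q_t(y+z)\le\frac1\ell\sum_{-\ell/2<j\le\ell/2}\exp\big(-t(2-2\cos(2\pi j/\ell))\big)\le\frac1\ell+q_t(0).$$

The last step compares the terms $j\ne0$ with the integral of a function that decreases in $|\xi|$. Now sum (3.9) over $\ell\mathbb Z^d$, with $T=\ell^2$. The first term contributes at most $C\ell^{-d}\|u\|_1$. The second contributes at most $\int_0^{\ell^2}(\ell^{-1}+q_t(0))^d\,dt$. This integral is bounded for $d\ge3$, and it equals $\frac1{2\pi}\log\ell+O(1)$ for $d=2$. □

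## 4. The upper bound.

We first show that the rule of Figure 1 works and then count the points it selects. The first statement also allows a mild nonlinearity outside $B$.

PROPOSITION 4.1. *Add to an admissible system smooth pointwise terms outside $B$, with slopes in $[0,\lambda_0]$. If*

$$\eta\equiv\max_Fe+\lambda_0(L+1)^2/2<1/2,$$

*then, for every $v$,*

$$\|f(v+\Delta v)\|_1\le\frac{\eta}{1-\eta}\|f(v)\|_1. \tag{4.1}$$

*In particular, the case $\lambda_0=0$ gives $\Theta_1(B,E_\theta)<\theta$.*

*Proof.* Equation (3.1) remains valid. Let $\bar\Lambda=\max(\Lambda,\Lambda')$ and $N=S_{\bar\Lambda}-S_0\ge0$. Entrywise,

$$|I-S_{\Lambda'}S_\Lambda^{-1}|=|(S_\Lambda-S_{\Lambda'})S_\Lambda^{-1}|\le NS_0^{-1}.$$

By symmetry it suffices to bound $\|S_0^{-1}N\|_\infty$. Put $T=S_{\bar\Lambda}^{-1}N\ge0$. Since $S_0^{-1}N=(I-T)^{-1}T$, we need only show that $T\mathbf 1\le\eta\mathbf 1$.

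Let $w=(-A_{11}^{-1}A_{12}\mathbf 1,\mathbf 1)$. Then $Aw=(0,S_0\mathbf 1)$, and $0\le w\le\mathbf 1$ by the maximum principle. The vector $T\mathbf 1$ is the restriction to $F$ of

$$w-(A+\bar\Lambda)^{-1}Aw=(A+\bar\Lambda)^{-1}\bar\Lambda w\le(A+\bar\Lambda)^{-1}\bar\Lambda1_B+\lambda_0A^{-1}\mathbf 1.$$

The first term on the right is at most $e$, because $Ae\ge0$ implies $(A+\bar\Lambda)e\ge\bar\Lambda1_B$. Comparison with $((L+1)^2-x_1^2)/2$ bounds the second by $\lambda_0(L+1)^2/2$. □

PROPOSITION 4.2. *If $|B|\le s$ and $0<\theta\le1$, then $|E_\theta|\le CM_d(n,s/\theta)$.*

*Proof.* Put $\sigma=s/\theta$ and $\eta=\theta/(1+\theta)$. There is nothing to prove for $d=1$.

Let $d\ge3$. The vector $Ae$ is supported on $B$ and has entries in $[0,2d]$. By (3.6),

$$\eta|E_\theta|\le\sum_{x\in E_\theta}e(x)\le2ds\max_{i\in B}\sum_{x\in E_\theta}G(x,i)\le Cs|E_\theta|^{2/d}.$$

Thus $|E_\theta|\le C\sigma^{d/(d-2)}$, and of course $|E_\theta|\le n$.

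Let $d=2$. Put $V=2\pi\Gamma+\log L+C$. Choose $C$ so that $V_0\equiv V(0)\ge\log L$ and $V(x-y)>0$ for all $x,y\in\Omega\cup\partial\Omega$. Since $V(x)=\log(L/(1+|x|))+O(1)$, there is a constant $C_1$ such that

$$V(x-y)\ge\min\{V(x),V(y)\}-C_1\qquad(x,y\in\mathbb Z^2). \tag{4.2}$$

Let $q$ minimize $\frac12\sum_{i,j\in B}q_iq_jV(i-j)-\sum_iq_i$ over $q\ge0$, and put $W=\sum_iq_iV(\cdot-i)$. Optimality gives $W\ge1$ on $B$, with equality wherever $q_i>0$. Hence $q_i\le1/V_0$. The maximum principle gives $e\le W$.

Set $a^*=V_0/(\sigma+1)$ and $a=a^*-(4C_1+5)$. If $a\le0$, then $n^{1/(\sigma+1)}\le C$ and the bound $|E_\theta|\le n$ suffices. Otherwise let $X$ be the set of $x\in\Omega$ with $\sum_{i\in B}(V(x-i)-a)_+>s$. By Markov's inequality,

$$|X|\le\sum_{y\in\mathbb Z^2}(V(y)-a)_+\le CL^2\exp(-2a)\le Cn^{\sigma/(\sigma+1)}.$$

It remains to show that $e(x)<\eta$ for $x\in\Omega\setminus X$.

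Put $a_i=\min\{V(x-i),a\}$ and $Y=\sum_iq_ia_i$, so that $W(x)\le Y+s/V_0$. Choose $j$ to maximize $q_ja_j$, and let $\tau=a_j/a\in(0,1]$. Then $q_j\ge Y/(s\tau a)>0$ and $\min\{a_i,a_j\}\ge\tau a_i$. By (4.2),

$$\begin{aligned}
1=W(j)&\ge q_j(V_0-a)+\sum_iq_i\min\{a_i,a_j\}-C_1s/V_0\\
&\ge Y(\Xi/\tau+\tau)-C_1s/V_0,
\end{aligned}$$

where $\Xi=(V_0-a)/(sa)\ge1/\theta\ge1$. Since $\Xi/\tau+\tau\ge\Xi+1$, we obtain

$$Y\le\Big(1+\frac{C_1s}{V_0}\Big)\varphi(a),\qquad\varphi(y)\equiv\frac{sy}{V_0+(s-1)y}.$$

Now $\varphi(a^*)=\eta$, and $\varphi'\ge s/(4V_0)$ on $[0,a^*]$ because $(s-1)a^*\le V_0$. Therefore

$$e(x)\le\eta-\frac{(4C_1+5)s}{4V_0}+\frac{(C_1+1)s}{V_0}<\eta.\qquad\square$$

## 5. Lower bounds.

The argument has two ingredients. The first is a nonlinearity whose derivative at the current point conceals its slope nearby. The second is an array of bad points whose joint effect is much larger in $\Omega$ than in any small set $E$.

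### 5.1. The hard systems.

LEMMA 5.1. *Let $\lambda>0$, $J=S_\lambda S_0^{-1}$, and $0\ne r\in\mathbb R^F$. For every $\epsilon>0$ there is an admissible system with $0\le\phi_i'\le\lambda$ and $|\phi_i''|\le\lambda/\epsilon$ such that $f(0)=-r$ and, at $v=0$,*

$$f(t\Delta v)=-(I-tJ)r+O(\epsilon). \tag{5.1}$$

*The implied constant may depend on $\Omega$, $B$, $E$, and $\lambda$, but not on $t$ or $\epsilon$. Hence*

$$\Theta_p(B,E)\ge\min_{0\le t\le1}\|(I-tJ)r\|_p/\|r\|_p.$$

*Proof.* Take $b=(0,r)$ and $\phi_i(y)=\lambda(y-\epsilon\tanh(y/\epsilon))$. Then $h(0)=0$, $f(0)=-r$, and $f'(0)=S_0$, so $\Delta v=S_0^{-1}r$. Since $|\phi_i(y)-\lambda y|\le\lambda\epsilon$ for all $y$, elimination gives $f(v)=S_\lambda v-r+O(\epsilon)$ uniformly in $v$. This proves (5.1). The last claim follows as $\epsilon\to0$. □

For given $B$ and $E$, define

$$U=\max_{i\in B}\sum_{j\in B}G_E(i,j),\qquad\beta=\min_{i\in B}\omega_i(F).$$

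LEMMA 5.2. *There are constants $M_0,\delta_0>0$, depending only on $d$, with the following property. Let $0<\theta\le1$ and $M\equiv M_d(n,s/\theta)\ge M_0$. Then there are an integer $R\le L$ with $R^d\ge cM$, a set $B\subseteq Q_R$ of size $s'\in[1,s]$, and a number $\gamma>0$ such that:*

(i) *$G\ge\gamma$ on $Q_R\times Q_R$.*

(ii) *If $i\in B$, $X\subseteq\Omega$, and $|X|\le\delta R^d$ with $\delta\le1$, then $\sum_{x\in X}G(i,x)\le C\delta^{1/d}\gamma R^d$.*

(iii) *If $E\supseteq B$ and $|E|\le\delta_0R^d$, then $s'\beta\gamma>\theta(1+U)$. If also $\theta=1$, every row sum of $K$ exceeds $2U$.*

*Proof.* Let $R=\lfloor\rho M^{1/d}\rfloor\le3\rho L$. We will choose $\rho$ and $\delta_0\le1$ small, and then $M_0$ large, so that $R$ is as large as needed and $R^d\ge(\rho/2)^dM$. The constants below do not depend on these choices.

For $d=1$ take $B=\{0\}$. For $d\ge2$ put $s'=\min\{s,R^d\}$ and $\ell=\lfloor R/(s')^{1/d}\rfloor\ge1$. The set $Q_R\cap\ell\mathbb Z^d$ has at least $(R/\ell)^d\ge s'$ points. Let $B$ consist of any $s'$ of them.

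By (3.6), statement (i) holds with

$$\gamma=cL\quad(d=1),\qquad\gamma=\tfrac1{2\pi}\log(L/R)-C\quad(d=2),\qquad\gamma=cR^{2-d}\quad(d\ge3).$$

For $d=2$ and small $\rho$, we have $\gamma\ge\frac1{4\pi}\log(L/R)\ge1$.

For (ii), we may assume $R'\equiv\delta^{1/d}R\ge1$, since otherwise $X$ is empty. Split the sum at $|x-i|=R'$ and use (3.6). In the three cases the sum is at most

$$\delta RL,\qquad C\delta R^2(1+\log(L/R')),\qquad C\delta^{2/d}R^2.$$

Each is at most $C\delta^{1/d}\gamma R^d$.

We turn to (iii). Points outside $\Omega$ are more than $L/2$ away from $B$. Hence (3.7) gives

$$\beta\ge1-C(R/L)^2\ge1/2. \tag{5.2}$$

If $d=1$, then $U=G_E(0,0)\le|E|\le\delta_0L$. Thus $\beta\gamma>2(1+U)$ for small $\delta_0$ and large $L$. Together with (i), this gives both claims.

If $d\ge3$, then (3.8) gives $U\le C+Cs'\delta_0^{2/d}R^{2-d}$. Moreover $s'R^{2-d}\ge\theta\rho^{2-d}$. This follows from the definition of $R$ when $s'=s$, and it holds for large $R$ when $s'=R^d$. Therefore

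$$\frac{1+U}{s'\beta\gamma}\le\frac{C\rho^{d-2}}{\theta}+C\delta_0^{2/d}<\frac1{2\theta},$$

which again gives both claims.

Finally let $d=2$, and put $\mu=\log(1/(3\rho))$. We claim that

$$\frac{s'}\theta\log\frac LR\ge\log R+\frac{s'}\theta(\mu-1). \tag{5.3}$$

If $s'=s$, take logarithms in $R\le3\rho L^{\sigma/(\sigma+1)}$, where $\sigma=s/\theta$. If $s'=R^2$, use $\log(L/R)\ge\mu$ and $\log R\le s'$.

By (3.8) and (5.2),

$$1+U\le\tfrac1{2\pi}\log R+Cs',\qquad\beta\gamma\ge\tfrac1{2\pi}\log(L/R)-C.$$

Thus (5.3) gives $s'\beta\gamma/\theta>1+U$ once $\mu$ is large. If $\theta=1$, separating the diagonal term and using (5.3) gives

$$\begin{aligned}
\sum_{j\in B}G(i,j)&\ge\tfrac1{2\pi}\log L-C+(s'-1)\gamma\\
&\ge\tfrac1{2\pi}\log R+\tfrac{s'}{2\pi}\log(L/R)-Cs'\\
&\ge\tfrac1\pi\log R+s'\big(\tfrac{\mu-1}{2\pi}-C\big)>2U.\qquad\square
\end{aligned}$$

### 5.2. Damped steps.

THEOREM 5.3. *Let $s\ge1$ be an integer, $0<\theta\le1$, and $1\le p\le\infty$. Then*

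$$m_p(n,s,\theta)\ge c_{d,p}M_d(n,s/\theta),\qquad m_1(n,s,\theta)\le C_dM_d(n,s/\theta).$$

*Proof.* The upper bound follows from Propositions 4.1 and 4.2. The lower bound is trivial if $M_d(n,s/\theta)<M_0$, because $|E|\ge1$.

Otherwise take $R$, $B$, and $\gamma$ from Lemma 5.2. Let $E\supseteq B$ have at most $\delta R^d$ points, where $\delta\le\delta_0$ is a small constant depending on $d$ and $p$. We show that $\Theta_p(B,E)\ge\theta$.

Let $N=F\cap\partial E$ and $P=Q_R\setminus(E\cup N)$. Then $|N|\le2d\delta R^d$, and $|P|\ge R^d$ for small $\delta$. Define vectors on $F$ by

$$r=1_P-a1_N,\qquad\psi=1_P-\alpha1_N,\qquad
(a,\alpha)=\begin{cases}(0,1),&p=1,\\(4^{1/(p-1)},4),&1<p<\infty,\\(1,4),&p=\infty.\end{cases}$$

These choices give equality in Hölder's inequality:

$$\psi^Tr=|P|+a\alpha|N|=\|\psi\|_{p'}\|r\|_p,\qquad 1/p+1/p'=1. \tag{5.4}$$

Put $W=Z^Tr$. By (3.2) and Lemma 5.2(i) and (ii),

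$$W_i\ge\gamma|P|-Ca\delta^{1/d}\gamma R^d.$$

It follows that

$$\alpha W_i\ge\gamma\,\psi^Tr\qquad(i\in B). \tag{5.5}$$

For $p=1$ this is immediate. For $p>1$, choose $\delta$ so that $W_i\ge\gamma|P|/2$ and $\psi^Tr\le2|P|$.

Take $\lambda=1$ in Lemma 5.1. By (3.3), $Jr=r+\widehat HW$, where

$$\widehat H=H(K_E+I)^{-1}=-A_{21}(A_{11}+I_BI_B^T)^{-1}I_B\ge0.$$

The rows of $\widehat H$ outside $N$ vanish. The vector $y=\widehat H^T\mathbf 1\ge0$ satisfies $(K_E+I)y=H^T\mathbf 1$. Summing these equations gives $(1+U)\sum_iy_i\ge s'\beta$. Hence (5.5) and Lemma 5.2(iii) give

$$-\psi^T\widehat HW=\alpha\,y^TW\ge\zeta\,\psi^Tr,\qquad\zeta\equiv\frac{s'\beta\gamma}{1+U}>\theta.$$

By (5.4), for $0\le t\le1$,

$$\|(I-tJ)r\|_p\ge\frac{\psi^T\big((1-t)r-t\widehat HW\big)}{\|\psi\|_{p'}}\ge(1-t+t\zeta)\|r\|_p. \tag{5.6}$$

Lemma 5.1 now gives $\Theta_p(B,E)\ge\min\{1,\zeta\}\ge\theta$. □

For $\theta=1$ we have $\zeta>1$, and the proof says more. Fix the grid and $E$, and let $\epsilon\to0$ in Lemma 5.1. The Jacobians and their inverses stay bounded, and $g'$ is Lipschitz with constant $k_2=1/\epsilon$. By (5.1) and (5.6), only steps with $t=O(1/k_2)$ can reduce the residual, and they reduce it by a relative amount $O(1/k_2)$. Below the threshold, the dependence on $k_2$ in the one-step estimate of [6] therefore cannot be improved.

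### 5.3. Full steps.

Call $E$ *safe* for $B$ if (1.2) with $t=1$ converges to $v^*$ for every admissible system and every starting point.

THEOREM 5.4. *The set $E$ is safe for $B$ if and only if*

$$K\preceq2K_E. \tag{5.7}$$

*If* (5.7) *fails, some admissible system has a cycle of period two that attracts an open set of starting points. The least $m$ such that every $B$ with $|B|\le s$ has a safe set of at most $m$ points lies between $cM_d(n,s)$ and $CM_d(n,s)$.*

*Proof.* We may assume that $F$ is nonempty. For $0<\lambda\le\infty$, let $\mu(\lambda)$ be the largest eigenvalue of $S_0^{-1}(S_\lambda-S_0)$, with $S_\infty$ defined by (3.3). By (3.2) and (3.3), it is also the largest eigenvalue of

$$(K_E+\lambda^{-1}I)^{-1}(K-K_E).$$

Suppose that (5.7) holds. Then $\mu(\infty)\le1$, and $\mu(\lambda)<1$ for finite $\lambda$. A full step multiplies the error $v-v^*$ by $S_\Lambda^{-1}(S_\Lambda-S_{\Lambda'})$, where $\Lambda'$ contains the difference quotients between the current point and the root. If the entries of $\Lambda$ and $\Lambda'$ are at most $\lambda$, then

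$$S_\Lambda\succeq S_0,\qquad\pm(S_\Lambda-S_{\Lambda'})\preceq\mu(\lambda)S_0.$$

The error, measured in the norm $(x^TS_0x)^{1/2}$, is thus multiplied by at most $\mu(\lambda)$. Taking $\lambda=\infty$ shows that the iterates are bounded. Their slopes then have a finite bound $\lambda$, and convergence follows.

Suppose that (5.7) fails. Then $\mu(\infty)>1$, while $\mu(\lambda)\to0$ as $\lambda\to0$. By continuity there are a finite $\lambda$ and a vector $v\ne0$ with $S_\lambda v=2S_0v$. Put

$$u=-(A_{11}+\lambda I_BI_B^T)^{-1}A_{12}v.$$

Take $b=0$. Choose each $\phi_i$ odd, smooth, nondecreasing, and equal to the constant $\lambda u_i$ near $u_i$. Then $h(v)=u$, and $f(v')=2S_0v+S_0(v'-v)$ for $v'$ near $v$. A full step maps all such $v'$ to $-v$. By oddness it maps a neighborhood of $-v$ to $v$.

Finally, Propositions 4.1 and 4.2 show that $E_1$ is safe and has at most $CM_d(n,s)$ points. For the lower bound we may assume $M_d(n,s)\ge M_0$. Lemma 5.2(iii) with $\theta=1$ then gives $\mathbf 1^TK\mathbf 1>2\,\mathbf 1^TK_E\mathbf 1$ whenever $|E|\le\delta_0R^d$, so (5.7) fails. □

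## 6. The Euclidean norm.

In this section $B=\{i\}$, so $K$ and $K_E$ are numbers and $H$ and $Z$ are vectors. We first reduce the question to an inequality between them.

LEMMA 6.1. *Let $X=\|H\|_2\|Z\|_2$. Then $\Theta_2(B,E)<1$ if and only if $X<K+K_E$. In all cases $\Theta_2(B,E)\le X/K_E$.*

*Proof.* By (3.3), $S_\Lambda=S_0+\tau HH^T$ with $0\le\tau<1/K_E$, and likewise for $\Lambda'$. By (3.2),

$$S_{\Lambda'}S_\Lambda^{-1}=I+\nu HZ^T,\qquad\nu=\frac{\tau'-\tau}{1+\tau(K-K_E)}\in\Big[-\frac1K,\frac1{K_E}\Big]. \tag{6.1}$$

Taking $t=1$ in (3.1) proves the last claim.

On unit vectors $r$, the form $r^THZ^Tr$ lies between $(K-K_E-X)/2$ and $(K-K_E+X)/2$. If $X<K+K_E$, the quadratic form of the matrix in (6.1) is therefore at least

$$a=\frac{K+K_E-X}{2K}\in(0,1].$$

Its norm is at most $a'=1+X/K_E$. The step $t=a/(a')^2$ gives $\Theta_2^2\le1-(a/a')^2<1$.

If $X\ge K+K_E$, let $r$ be the unit vector along $H/\|H\|_2-Z/\|Z\|_2$. This difference is nonzero because $X>H^TZ$. Then $r^THZ^Tr=(K-K_E-X)/2\le-K_E$. For $J=S_\lambda S_0^{-1}$ it follows that

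$$r^TJr\le1-\frac{K_E}{K_E+\lambda^{-1}},\qquad\|(I-tJ)r\|_2\ge1-t\,r^TJr.$$

Letting $\lambda\to\infty$ in Lemma 5.1 gives $\Theta_2=1$. □

To use this criterion we must bound $\|H\|_2$ from below. A set of $m$ points can have order $m$ boundary points, so the Cauchy–Schwarz inequality gives only $\|\omega_i\|_2^2\ge c/m$. The next lemma shows that, up to a constant, no set spreads its exit distribution more evenly than a ball does.

LEMMA 6.2. *Let $d\ge2$, let $0\in E\subset\mathbb Z^d$ with $|E|=m$, and write $\omega=\omega_0$. Then*

$$\sum_{|x|\le Cm^{1/d}}\omega(x)^2\ge c\,m^{-(d-1)/d}. \tag{6.2}$$

*Proof.* Let $N$ be a large constant to be chosen, and put

$$R=Nm^{1/d},\qquad\Sigma=\sum_{|x|\le2R}\omega(x)^2.$$

If some point with $|x|\le N$ lies outside $E$, follow a shortest lattice path from 0 to it. The first point of the path outside $E$ has $\omega$-mass at least $(2d)^{-dN}$, and (6.2) follows. We may therefore assume that $\omega(x)=0$ for $|x|\le N$.

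Let $u=G_E(\cdot,0)$, and let $D$ be the central difference gradient. Define

$$\xi(x)=x\min\{1,(2-|x|/R)_+\},\qquad\Pi=\sum_x\omega(x)\,\xi(x)\cdot Du(x).$$

The field $\xi$ is 2-Lipschitz, is bounded by $R$, and vanishes for $|x|\ge2R$. On $\partial E$ we have $|Du(x)|\le\sum_{y\sim x}u(y)=\omega(x)$. Hence

$$|\Pi|\le R\Sigma. \tag{6.3}$$

Since $D\Gamma$ is odd, (3.5) gives

$$\Pi=\sum_x\omega(x)\,\xi(x)\cdot D\Gamma(x)-\frac12\sum_{x,y}\omega(x)\omega(y)\big(\xi(x)-\xi(y)\big)\cdot D\Gamma(x-y). \tag{6.4}$$

Put $\Psi=1/(2\pi)$ if $d=2$, and $\Psi=(d-2)\Gamma$ if $d\ge3$. By (3.4),

$$|x|\,|D\Gamma(x)|\le C\Psi(x),\qquad|x\cdot D\Gamma(x)+\Psi(x)|\le\frac{C\Psi(x)}{1+|x|}. \tag{6.5}$$

Moreover $\Psi*\omega=\Psi$ on $\partial E$. For $d=2$ this holds because $\omega$ has mass one. For $d\ge3$ it follows from (3.5), since $u=0$ there. Thus

$$Y\equiv\sum_x\omega(x)\Psi(x)=\sum_{x,y}\omega(x)\omega(y)\Psi(x-y).$$

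By (3.7), at least half the mass of $\omega$ lies within distance $Cm^{1/d}$ of the origin. Hence $Y\ge c\,m^{(2-d)/d}$.

Now replace the two scalar products in (6.4) by $-\Psi(x)$ and $-\Psi(x-y)$. The result is $-Y/2$. We bound the error in three parts, with constants independent of $N$.

1. Consider the terms in which $|x|>R$ or $|y|>R$. By the first inequality in (6.5), the identity $\Psi*\omega=\Psi$, and (3.7), they contribute at most $C\sum_{|x|>R}\omega(x)\Psi(x)\le CY/N^2$.
2. In all other terms $\xi$ acts as the identity. By the second inequality in (6.5), those in which the argument of $D\Gamma$ has length greater than $N$ contribute at most $CY/N$.
3. The remaining terms belong to the double sum and have $|x|,|y|\le R$ and $|x-y|\le N$. Since $2\omega(x)\omega(y)\le\omega(x)^2+\omega(y)^2$, they contribute at most $CN^d\Sigma$.

With (6.3), this gives $Y/2\le(R+CN^d)\Sigma+CY/N$. Fix $N$ so that the last term is at most $Y/4$. Then $\Sigma\ge cYm^{-1/d}$, which proves (6.2). □

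THEOREM 6.3. *For $0<\theta\le1$, up to factors that depend only on $d$ and $\theta$,*

$$m_2(n,1,\theta)\asymp\begin{cases}n,&d=1,2,\\ \sqrt n,&d=3,\\(\log n)^{4/3},&d=4,\\1,&d\ge5.\end{cases}$$

*Proof.* For the lower bounds it suffices to take $\theta=1$ and $n$ large. The case $d=1$ is part of Theorem 5.3, and the case $d\ge5$ is trivial.

For $2\le d\le4$, take $B=\{0\}$ and suppose that $m=|E|\le\delta n$. If $\delta$ is small, the ball in (6.2) lies in $\Omega$, so $\|H\|_2^2\ge c\,m^{-(d-1)/d}$. We estimate $\|Z\|_2^2=\sum_{x\in F}G(x,0)^2$ by (3.6).

If $d=2$, then $G(x,0)\ge1$ at $cn$ points. For small $\delta$, at least half of them lie in $F$. Thus $X^2\ge c\sqrt n$, whereas $K\le C\log n$.

If $d=3$, the same argument with $G(x,0)\ge c/L$ gives $X^2\ge cLm^{-2/3}$, whereas $K\le C$.

If $d=4$, then $\|Z\|_2^2\ge c\log n-C\log(2m)$. For $m\le(\log n)^{4/3}$ this gives $X^2\ge c\,m^{-3/4}\log n$, whereas $K\le C$.

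In each case $X>2K\ge K+K_E$ when $m$ is below a small multiple of the stated order. Lemma 6.1 then gives $\Theta_2=1$.

For the upper bounds we may assume $d\ge3$. Given $i$ and $R\ge2$, let $E'=\{x\in\mathbb Z^d:|x-i|\le R\}$ and $E=E'\cap\Omega$. The maximum principle gives

$$G_E(x,i)\le G_{E'}(x,i)\le\Gamma(x-i)-\min_{y\in\partial E'}\Gamma(y-i)\qquad(x\in E).$$

By (3.4), the right side is at most $CR^{1-d}$ when $x$ has a neighbor in $F$. Hence

$$\|H\|_2^2\le\|H\|_\infty\|H\|_1\le CR^{1-d}.$$

By (3.6), $\|Z\|_2^2$ is at most $CL$ for $d=3$, at most $C\log n$ for $d=4$, and at most $C$ for $d\ge5$. Also $K_E\ge1/(2d)$. Thus $X/K_E<\theta$ when $R$ is a sufficiently large multiple of $L^{1/2}$, $(\log n)^{1/3}$, or 1, respectively. Lemma 6.1 and the bound $|E|\le CR^d$ complete the proof. □

## 7. An example and remarks.

**7.1. One bad point in three dimensions.** Let $d=3$ and $E=B=\{0\}$. Outside $B$, the function $e$ is bounded by the return probability of the simple random walk on $\mathbb Z^3$, which is $0.3405\ldots$. By Proposition 4.1, every full step multiplies the 1-norm of the residual by at most $0.52$. This holds on every grid and for every admissible nonlinearity.

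Now apply the Euclidean test to the same iteration on a large grid. By the proof of Theorem 6.3, no damping rule can guarantee any reduction factor below one. Such a guarantee returns only when order $\sqrt n$ linear equations are eliminated as well. The $p$-norms are interchangeable in the convergence proof of [6], but they differ greatly in how much elimination they require.

**7.2. Scope of the bounds.** We close with three remarks.

1. Exact solves satisfy the accuracy conditions C1a and C2a of [6, Thm. 5.4]. The lower bounds therefore also limit any guarantee for approximate NlEm that assumes only those conditions. They also apply to every class of problems that contains (1.1).
2. The bounds are worst-case statements, so they do not conflict with the good performance on a particular problem reported in [6, §7.1]. The lower bounds in Theorems 5.3 and 6.3 concern the reduction that can be guaranteed at each step, not the total number of steps. Theorem 5.4 gives actual nonconvergence.
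3. We have studied a fixed eliminated set, with each equation paired with the unknown at the same grid point. We have not counted the cost of the inner solves. Sets that change during the iteration, and other merit functions such as the energy used in [5], are not covered.

## REFERENCES

[1] R. E. BANK AND D. J. ROSE, *Global approximate Newton methods*, Numer. Math., 37 (1981), pp. 279–295.

[2] K. BRENNER, *On global and monotone convergence of the preconditioned Newton's method for some mildly nonlinear systems*, in Domain Decomposition Methods in Science and Engineering XXVII, Springer, Cham, 2024.

[3] X.-C. CAI AND X. LI, *Inexact Newton methods with restricted additive Schwarz based nonlinear elimination for problems with high local nonlinearity*, SIAM J. Sci. Comput., 33 (2011), pp. 746–762.

[4] S. GONG AND X.-C. CAI, *A nonlinear elimination preconditioned inexact Newton method for heterogeneous hyperelasticity*, SIAM J. Sci. Comput., 41 (2019), pp. S390–S408.

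[5] T. HU, *Assessing nonlinear elimination preconditioning for trust-region phase-field fracture*, preprint, arXiv:2609.05458, 2026.

[6] P. J. LANZKRON, D. J. ROSE, AND J. T. WILKES, *An analysis of approximate nonlinear elimination*, SIAM J. Sci. Comput., 17 (1996), pp. 538–559.

[7] G. F. LAWLER AND V. LIMIC, *Random Walk: A Modern Introduction*, Cambridge University Press, Cambridge, 2010.

[8] L. LIU, F.-N. HWANG, L. LUO, X.-C. CAI, AND D. E. KEYES, *A nonlinear elimination preconditioned inexact Newton algorithm*, SIAM J. Sci. Comput., 44 (2022), pp. A1579–A1605.

[9] C. MCCOID AND M. J. GANDER, *Cycles in Newton–Raphson preconditioned by Schwarz (ASPIN and its cousins)*, in Domain Decomposition Methods in Science and Engineering XXVI, Springer, Cham, 2022.

[10] J. RAUCH AND M. TAYLOR, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal., 18 (1975), pp. 27–59.

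[11] F. RELLICH, *Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral*, Math. Z., 46 (1940), pp. 635–636.
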